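# Tsallis-Shannon Entropies for All Feedback Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Tsallis-Shannon entropy of Erez and Koren (2021) is a regularizer for disjoint unions of cliques. Its curvature in coordinate $i$ is at least of order $1/(p_i\sqrt{P_i})$, where $p_i$ is the probability of playing arm $i$ and $P_i$ is the probability of observing it. This requirement makes sense on every feedback graph, and we ask how small the range of a function that meets it can be. We determine the answer up to a factor $O(\log\log N)$ for every directed graph with self-loops on $N$ vertices, in terms of its largest degenerate induced subgraphs. For undirected graphs, our regularizer has range $O(\sqrt\alpha\log(eN/\alpha))$, where $\alpha$ is the independence number, and this is the best possible bound in terms of $\alpha$ and $N$. We also show that nearly optimal regularizers are NP-hard to evaluate, while a polynomial-time regularizer exists with the Lovász number in place of $\alpha$. As an application, Follow-the-Regularized-Leader with a fixed step-size schedule has a best-of-all-worlds guarantee that depends on the individual gaps and needs no clique cover.

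## 1 Introduction

In online learning with a feedback graph (Mannor and Shamir, 2011), playing one of $N$ arms reveals the losses of its out-neighbors. A distribution $p$ over the arms therefore gives each arm two probabilities: the probability $p_i$ that it is played, and the probability $P_i\ge p_i$ that it is observed. Under full information $P_i=1$, and the natural regularizer is the Shannon entropy, with curvature $1/p_i$. Under bandit feedback $P_i=p_i$, and the natural regularizer is the Tsallis entropy, with curvature $p_i^{-3/2}$.

Erez and Koren (2021) identified the condition that interpolates between the two:
$$
\nabla^2R(p)\succeq \operatorname{diag}\Big(\frac1{p_i\sqrt{P_i}}\Big)_{i\in[N]}. \tag{1}
$$
For a disjoint union of cliques they met it, up to a factor of two and on a truncated simplex, with the *Tsallis-Shannon entropy*
$$
\Psi^\beta(p)=\sum_{i=1}^N\frac{p_i}{\sqrt{P_i}}\Big(\log\frac{p_i}{P_i}-\beta\Big). \tag{2}
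$$
They handle a general graph by covering it with $\theta$ cliques and discarding all other edges. For horizon $T$ their shift $\beta$ is of order $\log^2(NT)$, so the range of the regularizer is $O(\sqrt\theta\log^2(NT))$. The clique covering number $\theta$ then appears in their regret bounds.

Later work replaced $\theta$ by the independence number $\alpha$ using other methods, and to our knowledge did not return to condition (1). Yet the condition does not mention cliques. It asks that each arm be regularized according to how rarely that arm is observed. This suggests the following question.

> *Given a feedback graph $G$, what is the least range $\rho(G)$ of a function on the simplex that satisfies (1)?*

Formula (2) does not answer it. Already on the path with three vertices, (2) is non-convex for every shift $\beta\ge0$ (Appendix A).

### 1.1 Our contributions

Call a set of arms *$d$-sparse* if it can be ordered so that each arm is observed by at most $d-1$ earlier ones. Let $a_d$ be the largest size of such a set. Then $a=a_1$ is the size of a largest induced acyclic subgraph, which equals $\alpha$ when $G$ is undirected.

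**Theorem (main, informal).** *For every feedback graph with self-loops, $\rho(G)$ equals*
$$
\max_{1\le d\le N}\sqrt{a_d/d}\;\log(ed)
$$
*up to a factor $O(\log\log N)$, and this factor cannot be improved. Moreover, $\sqrt a\lesssim\rho(G)\lesssim\sqrt a\log(eN/a)$.*

The upper bounds come from an explicit regularizer on the whole simplex. Three examples illustrate the theorem.

- On the random graph $G(N,1/2)$, the optimal range is $\Theta(\log N)$, as it is under full information. Passing to a clique cover costs $\Omega(\sqrt{N/\log N})$.
- On $K\ge2$ disjoint cliques of size $n\ge 3$, the optimal range is $\Theta(\sqrt K\log n)$. Every multiple of (2) that satisfies (1) has range $\Omega(\sqrt K\log^2n)$, so the product formula is suboptimal even on the graphs it was designed for.
- On a transitive tournament, the optimal range is $\Theta(\sqrt N)$ although $\alpha=1$.

We then consider computation. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time family of regularizers comes within a factor $N^{1/2-c}$ of $\rho(G)$, for any $c>0$. On the positive side, every undirected graph has a polynomial-time regularizer of range $O(\sqrt\vartheta\log(eN/\vartheta))$, where $\vartheta\le\theta$ is the Lovász number.

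Finally, we use our regularizer in Follow-the-Regularized-Leader (FTRL). On undirected graphs the adversarial regret is $O(\sqrt{\alpha T\log N})$. Under stochastic losses with corruption level $C$ it is $O(B+\sqrt{BC})$, where $B=Z\log N\log T$. The quantity $Z$ is at most $\alpha/\Delta_{\min}$, and also at most the sum of inverse gaps used by Erez and Koren, for every clique cover.

We leave open a combinatorial formula for $\rho(G)$ that is accurate up to a constant factor.

### 1.2 Overview of main ideas and techniques

We build the curvature one scale at a time. Fix $\varepsilon$ and $\delta=\varepsilon/d$. We want a small concave function with curvature $1/\delta$ in every coordinate for which $P_i<\varepsilon$ and $p_i<\delta$. The set of these coordinates changes with $p$, so we cannot simply add up one term for each of them.

Instead, we pack a vector $x$ underneath $p$ and maximize a separable concave reward. We require $x$ to be a scaled mixture of $d$-sparse sets, which keeps the optimal value small. The key fact is that *this requirement never binds at a rarely observed arm*. If $P_i\le\varepsilon$, then with probability at least one half a random set from the mixture contains few observers of $i$, and $i$ can be appended to it. The optimal value therefore splits off a one-dimensional term in each such coordinate. Summing over the scales gives (1).

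For the lower bound, we start from the uniform distribution on a $d$-sparse set and remove its arms one at a time. Each arm is rarely observed when its turn comes, so each removal forces a large gap in Jensen's inequality. These gaps telescope.

### 1.3 Additional related work

Alon et al. (2015, 2017) showed that $\alpha$ governs the minimax regret. The logarithmic factors were refined by Eldowa et al. (2023) for undirected graphs and by Chen et al. (2024) for unions of cliques. The parameter $a$ appears in the analysis of Exp3-SET (Alon et al., 2017) and in the contextual lower bounds of Wen et al. (2024). For small-loss bounds, the dependence on $\theta$ in Lee et al. (2020) was improved to $\alpha$ by Zhang et al. (2026), who modify the sampling distribution.

The closest regret bounds for undirected graphs are the following. Rouyer et al. (2022) combine near-optimal adversarial regret with a stochastic leading term $\log^2T\cdot\max_I\sum_{i\in I}1/\Delta_i$, where $I$ ranges over independent sets of suboptimal arms. Ito et al. (2022), Dann et al. (2023) and Ito et al. (2024) also handle corruption, with bounds in terms of $\alpha/\Delta_{\min}$. The sharpest of these has stochastic term $O(\alpha\log(eN/\alpha)\log T/\Delta_{\min})$, which our Theorem 3 recovers and refines. Unlike ours, these algorithms are efficient, and on directed graphs their graph dependence can be better. Our regret analysis follows the self-bounding method of Zimmert and Seldin (2021).

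Nested entropies for tree-structured sets of arms appear in Martin et al. (2022) and Eldowa et al. (2026). Defining an entropy by optimizing over the stable set polytope goes back to the description of Körner's graph entropy by Csiszár et al. (1990), although our objective and its use are different. Large induced degenerate subgraphs were studied by Alon et al. (1987). Bounding the range of a regularizer from below along a martingale is a classical idea; see Srebro et al. (2011). Gatmiry et al. (2024) study the computation of optimal regularizers for a fixed norm. The quadratic penalty in our efficient construction is inspired by Motzkin and Straus (1965).

## 2 Preliminaries

**Feedback model:** The graph $G$ is directed, has vertex set $[N]$ with $N\ge2$, and contains all self-loops. An undirected edge counts in both directions. Let $\mathcal N(i)=\{j:j\to i\}$ be the set of arms that observe $i$. For $p\in\mathbb R_+^N$ we write $p(U)=\sum_{i\in U}p_i$, $|p|=p([N])$ and $P_i(p)=p(\mathcal N(i))$. The probability simplex is $\mathcal S_N$.

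**Admissible regularizers:** We state (1) in a form that does not assume smoothness. Let
$$
\kappa_p(v)=\sum_{i:\,v_i\ne0}\frac{v_i^2}{p_i\sqrt{P_i(p)}}.
$$
A continuous function $R:\mathcal S_N\to\mathbb R$ is *admissible* if, whenever $p\pm v\in\mathcal S_N$,
$$
\liminf_{\tau\downarrow0}\frac{R(p+\tau v)+R(p-\tau v)-2R(p)}{\tau^2}\ge\kappa_p(v). \tag{3}
$$
Its *range* is $\max R-\min R$. We let $\rho(G)$ be the infimum of the range over admissible functions.

By Schwarz's theorem, a continuous function on an interval is convex if its lower symmetric second derivative is nonnegative. Thus (3) says that along each segment, $R$ minus a second primitive of $\kappa$ is convex. This property passes to limits of segments, so every continuous function that satisfies (1) in the interior is admissible.

We use two consequences of this description. First, since $P_i\le1$, the function $R(p)-\sum_ip_i\log p_i$ is convex. Comparing the barycenter with the vertices gives $\rho(G)\ge\log N$. Second, along a segment $p(s)=(1-s)x+sy$, Taylor's formula gives
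$$
(1-s_0)R(x)+s_0R(y)-R(p(s_0))\ge s_0\int_{s_0}^1(1-s)\,\kappa_{p(s)}(y-x)\,ds. \tag{4}
$$

**Sparse sets:** A set is *$d$-sparse* if it has an ordering $v_1,\dots,v_n$ with $|\mathcal N(v_m)\cap\{v_1,\dots,v_m\}|\le d$ for all $m$. In an undirected graph, this means that it induces a $(d-1)$-degenerate subgraph. Let $a_d(U)$ be the largest size of a $d$-sparse subset of $U$, and put $a_d=a_d([N])$ and $a=a_1$. Greedy coloring along the ordering splits a $d$-sparse set into $d$ sets that are $1$-sparse. Hence
$$
a_d(U)\le\min\{d\,a_1(U),\,|U|\}. \tag{5}
$$
Let $\mathcal K_d$ be the convex hull of the indicator vectors of $d$-sparse sets. Subsets of $d$-sparse sets are $d$-sparse, so $0\le x\le y\in\mathcal K_d$ implies $x\in\mathcal K_d$. With $\mathbb D=\{1,2,4,\dots\}$, define
$$
\sigma(G)=\max_{1\le d\le N}\sqrt{a_d/d}\,\log(ed),\qquad \Gamma(G)=\sum_{d\in\mathbb D}\sqrt{a_d/d}.
$$

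**Losses and regret:** In round $t$ the environment chooses $\ell_t\in[0,1]^N$ based on the past. The learner draws $I_t\sim p_t$ and sees $\ell_{t,i}$ whenever $I_t\in\mathcal N(i)$. The pseudo-regret is $\mathcal R_T=\max_j\mathbb E\sum_{t\le T}(\ell_{t,I_t}-\ell_{t,j})$.

In the *$C$-corrupted stochastic setting*, the environment first draws $\tilde\ell_t\in[0,1]^N$ from a fixed distribution, independently of the past. It then chooses $\ell_t$, subject to $\mathbb E\sum_t\|\ell_t-\tilde\ell_t\|_\infty\le C$. We assume that this distribution has a unique best arm $i^\star$, and we write $\Delta_i>0$ for the gaps of the other arms.

**Additional notation:** The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. For a convex function $R$ with one-sided directional derivative $R'$, let
$$
D_R(u,p)=R(u)-R(p)-R'(p;u-p)\in[0,\infty].
$$

## 3 The Tsallis-Shannon Entropy of a Graph

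We first construct a concave function for each pair of scales, and then combine these functions.

### 3.1 Packing at a single scale

Fix $d\in\mathbb D$ and $\varepsilon>0$, and let $\delta=\varepsilon/d$. The function $h_\delta(x)=\int_0^x(1-y/\delta)_+\,dy$ is concave and nondecreasing, and satisfies $h_\delta(x)\le x$. Its second derivative is $-1/\delta$ on $(0,\delta)$, and it is constant afterwards. For $p\in\mathbb R^N_+$, define
$$
F_{d,\varepsilon}(p)=\max\Big\{\sum_ih_\delta(x_i)\;:\;0\le x\le p,\ \ x\in2\delta\,\mathcal K_d\Big\}.
$$
This function is concave, because the objective is concave and the constraints are jointly convex in $(x,p)$. It is $1$-Lipschitz in $\ell_1$, because $\min(x,p')$ is feasible for $p'$ whenever $x$ is feasible for $p$. Also,
$$
0\le F_{d,\varepsilon}(p)\le\min\{|p|,\ 2\varepsilon a_d/d\}. \tag{6}
$$

**Lemma 1.** *Let $x\in2\delta\mathcal K_d$ satisfy $x_i=0$ and $P_i(x)\le\varepsilon$. Then $x+se_i\in2\delta\mathcal K_d$ for all $s\in[0,\delta]$.*

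*Proof.* Write $x=2\delta\,\mathbb E\mathbf 1_S$ for a random $d$-sparse set $S$ that does not contain $i$. Then $\mathbb E|S\cap\mathcal N(i)|\le\varepsilon/(2\delta)=d/2$. By Markov's inequality, $|S\cap\mathcal N(i)|\le d-1$ with probability at least $1/2$. On this event, appending $i$ to the ordering of $S$ shows that $S\cup\{i\}$ is $d$-sparse. Using additional randomness, append $i$ on a sub-event of probability $s/(2\delta)\le1/2$. ∎

**Lemma 2.** *For $J\subseteq[N]$ and $q\in\mathbb R_+^N$, let $q^J$ be $q$ with the coordinates in $J$ set to zero. Then*
$$
F_{d,\varepsilon}(q)\le F_{d,\varepsilon}(q^J)+\sum_{i\in J}h_\delta(q_i), \tag{7}
$$
*with equality if $P_i(q)\le\varepsilon$ for all $i\in J$.*

*Proof.* If $x$ is feasible for $q$, then $x^J$ is feasible for $q^J$ and $h_\delta(x_i)\le h_\delta(q_i)$. This proves (7).

For the equality, start with a maximizer $x$ for $q^J$. Raise the coordinates $i\in J$ from $0$ to $\min\{q_i,\delta\}$, one at a time. We have $x\le q$ throughout, so $P_i(x)\le\varepsilon$ and Lemma 1 applies at every step. The final vector is feasible for $q$ and attains the right-hand side of (7). ∎

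### 3.2 Deriving the regularizer

We define the *Tsallis-Shannon entropy of $G$* by
$$
\Psi_G(p)=-\sum_{d\in\mathbb D}\int_0^\infty F_{d,\varepsilon}(p)\,\frac{d\varepsilon}{\varepsilon^{3/2}}. \tag{8}
$$
Since $\int_0^\infty\min\{b,c\varepsilon\}\,\varepsilon^{-3/2}d\varepsilon=4\sqrt{bc}$, the bound (6) gives
$$
0\le-\Psi_G(p)\le4\sqrt{2|p|}\;\Gamma(G). \tag{9}
$$
Thus $\Psi_G$ is finite and convex, and it is continuous by dominated convergence.

The identity $F_{d,c\varepsilon}(cp)=cF_{d,\varepsilon}(p)$ shows that $\Psi_G(cp)=\sqrt c\,\Psi_G(p)$. Also, $\Psi_G$ is additive over the connected components of $G$, because $\mathcal K_d$ is then a product of polytopes. On a union of cliques, $\Psi_G$ therefore has the same two-level form as (2). On the bandit graph it is a multiple of $-\sum_i\sqrt{p_i}$.

**Lemma 3.** *For all $p,u\in\mathbb R_+^N$,*
$$
D_{\Psi_G}(u,p)\ge\sum_{i=1}^N\int_{p_i}^{u_i}\frac{u_i-x}{x\sqrt{\max\{x,P_i(p)\}}}\,dx. \tag{10}
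$$
*Consequently, $\Psi_G$ satisfies (3) whenever $p\pm v\in\mathbb R^N_+$. In particular, it is admissible.*

*Proof.* Fix $d$ and $\varepsilon$, and let $J=\{i:P_i(p)<\varepsilon\}$. Let $\widetilde F(q)$ be the right-hand side of (7), which is concave in $q$. By Lemma 2, $F_{d,\varepsilon}\le\widetilde F$ everywhere, with equality in a neighborhood of $p$ in $\mathbb R_+^N$. The two functions thus have the same value and directional derivatives at $p$, and
$$
D_{-F_{d,\varepsilon}}(u,p)\ge D_{-\widetilde F}(u,p)\ge\sum_{i:\,P_i(p)<\varepsilon}\int_{p_i}^{u_i}(u_i-x)\,\frac d\varepsilon\,\mathbb I\Big\{x<\frac\varepsilon d\Big\}\,dx.
$$
Now sum over $d\in\mathbb D$. If $0<x<\varepsilon$, the largest $d\in\mathbb D$ with $x<\varepsilon/d$ satisfies $d/\varepsilon\ge1/(2x)$. Next integrate over $\varepsilon$, using $\int_m^\infty\varepsilon^{-3/2}d\varepsilon=2/\sqrt m$ with $m=\max\{x,P_i(p)\}$. Difference quotients of convex functions are monotone, so directional derivatives commute with the sum and the integral. This proves (10).

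Finally, convexity gives $\Psi_G'(p;v)+\Psi_G'(p;-v)\ge0$. The numerator in (3) is therefore at least $D_{\Psi_G}(p+\tau v,p)+D_{\Psi_G}(p-\tau v,p)$. By (10) and $p_i\le P_i(p)$, each of these two terms is at least $(1-o(1))\tau^2\kappa_p(v)/2$. ∎

**Remark (smoothness).** Let $\zeta_1,\dots,\zeta_N$ be independent, with a smooth density supported in $[1,2]$, and let $\circ$ denote the coordinatewise product. The function $\sqrt2\,\mathbb E\,\Psi_G(\zeta\circ p)$ is a convolution in logarithmic coordinates, so it is smooth on the open orthant. Since $\kappa_{\zeta\circ p}(\zeta\circ v)\ge\kappa_p(v)/\sqrt2$, Fatou's lemma shows that it satisfies the matrix inequality (1) itself. It obeys (9) with an extra factor of two.

## 4 Main Results and Algorithm

Our main result shows that $\Psi_G$ is nearly optimal on every graph.

**Theorem 1.**

*(a) For every feedback graph $G$,*
$$
\sqrt a\le\sigma(G)\lesssim\rho(G)\le4\sqrt2\,\Gamma(G)\lesssim\min\Big\{\sigma(G)\log\log(4N),\ \sqrt a\,\log\frac{eN}a\Big\}.
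$$

*(b) If $G$ is a disjoint union of cliques $V_1,\dots,V_K$, then $\rho(G)\asymp\big(\sum_k\log^2(e|V_k|)\big)^{1/2}$, and $\Psi_G$ attains this order.*

*(c) There are undirected graphs with arbitrarily large $N$ for which $\rho(G)\gtrsim\sigma(G)\log\log N$.*

For $a$ cliques of nearly equal size, taking $d=\lceil N/a\rceil$ gives $\sigma(G)\asymp\rho(G)\asymp\sqrt a\log(eN/a)$. Together with (c), this shows that both ends of the comparison between $\rho$ and $\sigma$ are attained.

The other examples from the introduction follow from (a). A transitive tournament has $a=N$. In $G(N,1/2)$, Hoeffding's inequality and a union bound show that, with high probability, every set of $n\ge c_0\log N$ vertices spans at least $n^2/8$ edges, for a constant $c_0$. A $d$-sparse set of size $n$ spans at most $dn$ edges. Hence $a_d\le8d+c_0\log N$ and $\Gamma(G)\lesssim\log N$.

To discuss computation, call a family $(R_G)$ *efficient* if $R_G(p)$ can be computed to accuracy $2^{-k}$ in time polynomial in $k$ and in the encoding lengths of $G$ and the rational point $p$.

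**Theorem 2.** *The following hold for undirected graphs.*

*(a) There is an efficient family of admissible regularizers with range $O(\sqrt\vartheta\log(eN/\vartheta))$, where $\vartheta$ is the Lovász number of $G$.*

*(b) If, for some $c>0$, there is an efficient family of admissible regularizers with range $O(N^{1/2-c}\rho(G))$, then $\mathrm P=\mathrm{NP}$.*

The exponent in (b) is optimal, since $-4\sum_i\sqrt{p_i}$ is admissible for every graph. The proof is in Appendix B.

We now turn to regret. Because (10) is a global inequality, the algorithm needs neither a truncated simplex nor an additional log-barrier.

> **Algorithm 1: FTRL with the Tsallis-Shannon entropy of $G$**
>
> **Input:** a graph $G$ and a parameter $\lambda\ge\Gamma(G)/\sqrt a$.
>
> Let $\eta_t=\min\{1/3,\sqrt{\lambda/t}\}$ and $\widehat L_0=0$. For $t=1,2,\dots$:
> 1. Compute $p_t=\arg\min_{p\in\mathcal S_N}\{\widehat L_{t-1}\cdot p+\Psi_G(p)/\eta_t\}$ and draw $I_t\sim p_t$.
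> 2. Set $\widehat\ell_{t,i}=\ell_{t,i}\,\mathbb I\{I_t\in\mathcal N(i)\}/P_i(p_t)$ for all $i$, and $\widehat L_t=\widehat L_{t-1}+\widehat\ell_t$.

Let $U_s=\{i\ne i^\star:\Delta_i\le s\}$, and define
$$
Z=\int_0^\infty\frac{a_1(U_s)}{s^2}\,ds,\qquad H=\sum_{i\ne i^\star}\frac1{\Delta_i},\qquad W=\sum_{d\in\mathbb D}\sqrt{\min\{Z,H/d\}}.
$$
Clearly $Z\le a/\Delta_{\min}$. A $1$-sparse set meets each clique at most once. So for every clique cover we also have $Z\le\sum_k1/\min_{i\in V_k\setminus\{i^\star\}}\Delta_i$, where a clique equal to $\{i^\star\}$ is omitted. The latter sum is the quantity used by Erez and Koren (2021).

**Theorem 3.** *Algorithm 1 satisfies $\mathcal R_T\lesssim\sqrt{a\lambda T}$ against every environment. In the $C$-corrupted stochastic setting it also satisfies*
$$
\mathcal R_T\lesssim B+\sqrt{BC},\qquad\text{where}\quad B=(\lambda Z+W^2/\lambda)\log(eT).
$$
*The choice $\lambda=5+\log_2N$ is allowed and gives $B\le2\lambda Z\log(eT)$. The choice $\lambda=5+\log_2(N/a)$ is allowed and gives $B\le2\lambda a\log(eT)/\Delta_{\min}$.*

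The proof is in Appendix C.

## 5 Proof of Theorem 1

**Bounding the range from above:** Lemma 3 and (9) give $\rho(G)\le4\sqrt2\,\Gamma(G)$. For $0<x\le y$, separating the terms with $d\le y/x$ from the geometric tail gives
$$
\sum_{d\in\mathbb D}\sqrt{\min\{x,y/d\}}\le\sqrt x\,\big(5+\log_2(y/x)\big). \tag{11}
$$
By (5), it follows that $\Gamma(G)\le\sqrt a\,(5+\log_2(N/a))$.

For the other bound, the term $d=2^j\le N$ of $\Gamma(G)$ is at most $\sigma(G)/(1+j\log2)$. The terms with $d>N$ sum to less than $4$. Since $\sigma(G)\ge\sqrt a\ge1$, we get $\Gamma(G)\lesssim\sigma(G)\log\log(4N)$.

**Bounding the range from below:** Let $R$ be admissible, fix $d\le N$, and put $n=a_d$. If $n<8d$, then $\sqrt{n/d}\log(ed)\lesssim\log N\le\rho(G)$. Assume from now on that $n\ge8d$.

Let $v_1,\dots,v_n$ be a $d$-sparse ordering, and let $u_m$ be the uniform distribution on $\{v_1,\dots,v_m\}$. For $m\ge2$, define
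$$
J_m=(m-1)R(u_{m-1})+R(e_{v_m})-mR(u_m).
$$
These numbers are nonnegative by convexity, and they telescope:
$$
\sum_{m=2}^nJ_m=\sum_{m=1}^nR(e_{v_m})-nR(u_n)\le n\cdot\operatorname{range}(R).
$$
Fix $m\ge n/2\ge4d$ and consider $p(s)=(1-s)u_{m-1}+se_{v_m}$, so that $p(1/m)=u_m$. For $s\le2d/m\le1/2$, sparsity gives
$$
P_{v_m}(p(s))\le s+\frac{d-1}{m-1}\le\frac{3d}m.
$$
Apply (4) with $s_0=1/m$, keeping only the coordinate $v_m$ in $\kappa$. This yields
$$
J_m\ge\int_{1/m}^{2d/m}\frac{1-s}s\sqrt{\frac m{3d}}\,ds\ge\frac12\sqrt{\frac n{6d}}\,\log(2d).
$$
There are at least $n/2$ such values of $m$. Hence $\operatorname{range}(R)\ge\frac14\sqrt{n/(6d)}\log(2d)$, which completes the proof of (a).

**Unions of cliques:** Write $q_k=p(V_k)$. By additivity, and by (9) and (11) applied to each clique,
$$
0\le-\Psi_G(p)\lesssim\sum_k\sqrt{q_k}\,\log(e|V_k|)\le\Big(\sum_k\log^2(e|V_k|)\Big)^{1/2}.
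$$
Conversely, let $R$ be admissible and fix positive masses $q_k$ that sum to one. On the slice $\{p:p(V_k)=q_k\text{ for all }k\}$, the function
$$
R(p)-\sum_kq_k^{-1/2}\sum_{i\in V_k}p_i\log p_i
$$
is convex. The point of the slice that is uniform within each clique is the average of the points that use one arm from each clique. Jensen's inequality therefore gives $\operatorname{range}(R)\ge\sum_k\sqrt{q_k}\log|V_k|$. The supremum over $q$ is $(\sum_k\log^2|V_k|)^{1/2}$. Part (a) also gives $\rho(G)\gtrsim\sqrt K$, and the two bounds together prove (b).

**The iterated logarithm is necessary:** Let $G_0$ be a single vertex. The graph $G_k$ consists of $m_k=2^{2^k}$ *parts*, each a disjoint union of four copies of $G_{k-1}$, together with all edges between different parts. Its number of vertices is $N_k=4m_kN_{k-1}$, so $2^k\le\log_2N_k\le2^{k+2}$ for $k\ge1$.

We first show that $\sigma(G_k)\lesssim2^k$. The last vertex of a $d$-sparse ordering is adjacent to all vertices outside its own part, so the set contains fewer than $d$ of those. Thus $a_d(G_k)\le4a_d(G_{k-1})+d$. Given $d\le N_k$, let $l\le k$ be the largest index with $N_l\le d$. Then $a_d(G_l)\le d$, and iterating the recursion gives $a_d(G_k)/d\le\frac43\,4^{k-l}$. Also $d\le N_{l+1}$, so $\log(ed)\lesssim2^l$. The claim follows.

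Next, let $g_k$ be the infimum, over functions $R$ admissible for $G_k$, of the average of $R$ over the vertices of the simplex minus its value at the barycenter. Then $g_0=0$ and $\rho(G_k)\ge g_k$. We move from the barycenter to a uniformly random vertex in three stages, and track the expected increase in $R$.

1. Move to the uniform distribution on a random part. Since $R-\sum_ip_i\log p_i$ is convex, the expected increase is at least $\log m_k$.
2. For each of the four copies of $G_{k-1}$ in this part, in turn, move its mass $1/4$ to a uniformly random arm of that copy. Let $z$ be the current mass vector on the other three copies. No arm in its support is adjacent to the present copy, so $y\mapsto2R(z+y/4)$ is admissible for $G_{k-1}$. Each of the four moves thus contributes at least $g_{k-1}/2$.
3. Move to one of the four remaining arms, chosen uniformly. The expected increase is nonnegative by convexity.

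Therefore $g_k\ge2^k\log2+2g_{k-1}$, and so $g_k\ge k2^k\log2$. Since $k\asymp\log\log N_k$, this proves (c). ∎

## A Limits of the Product Formula

**Lemma 4.** *Let $\Psi^\beta$ be given by (2), with $\beta\ge0$.*

*(a) On the undirected path $1-2-3$, the function $\Psi^\beta$ is not convex on $\mathcal S_3$.*

*(b) On $K\ge2$ disjoint cliques of size $n\ge3$, if $c\Psi^\beta$ is admissible, then its range is at least $\frac14(\sqrt K-1)\log^2(n-1)$.*

*Proof.* (a) Take $p_3=\xi$ and $p_2+p_3=e^3\xi$, and move in the direction $e_2-e_1$. The quantities $P_1$, $P_2$ and $p_3$ stay constant. The first two terms of (2) have second derivative $O(1/\xi)$ as $\xi\to0$. The third has second derivative
$$
-p_3P_3^{-5/2}\Big(\tfrac34\big(\beta+\log\tfrac{P_3}{p_3}\big)-2\Big)\le-\tfrac14e^{-15/2}\,\xi^{-3/2}.
$$
The sum is negative for small $\xi$.

(b) Along directions that stay within one clique and preserve its mass, the second derivative of $\Psi^\beta$ equals $\kappa_p(v)$. Hence $c\ge1$.

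Now give one clique the mass vector $qy$, where $y\in\mathcal S_n$ has positive entries. Let $E$ and $V$ be the mean and variance of $-\log y_i$ when $i\sim y$, and put $w_i=(\log y_i+E)/2$. Perturb the masses to $qy_i(1+\tau+\tau w_i)$. The total mass of the clique becomes $q(1+\tau)$, and its conditional distribution becomes $y_i(1+\tau'w_i)$, where $\tau'=\tau/(1+\tau)$. Its contribution to (2) is then
$$
\sqrt{q(1+\tau)}\,\Big(-E-\beta+\tfrac12V\tau'+\tfrac18V\tau'^2+O(\tau^3)\Big).
$$
The second derivative at $\tau=0$ is $\frac14\sqrt q\,(E+\beta-V)$. Removing the mass $\tau q$ proportionally from the other cliques adds $O(q^2)$ to this derivative. Letting $q\to0$, we see that convexity forces $\beta\ge V-E$.

For $y=(\frac12,\frac1{2n-2},\dots,\frac1{2n-2})$ we have $V=\frac14\log^2(n-1)$ and $E\le\log n$. Comparing a vertex with the barycenter, the range is at least $\sqrt K(\beta+\log n)-\beta\ge(\sqrt K-1)V$. ∎

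## B Proof of Theorem 2

### B.1 An efficient regularizer

By Lovász (1979), $\vartheta$ is the least $b$ such that $bM\succeq\mathbf 1\mathbf 1^{\mathsf T}$ for some symmetric matrix $M$ with unit diagonal and with zeros at all non-adjacent pairs. Solve this semidefinite program approximately, and average the result with the identity to restore exact feasibility. In polynomial time this gives a rational feasible pair with $\vartheta\le b\le3\vartheta$. We may assume $b\le N$, since $(b,M)=(N,I)$ is feasible. The entries of $M$ are at most one, so for $x\ge0$,
$$
(Mx)_i\le P_i(x),\qquad x^{\mathsf T}Mx\ge|x|^2/b.
$$

Let $\Lambda=\log(eN/b)$. Let $g_\varepsilon(x)=x\log(e\varepsilon/x)$ for $x\le\varepsilon$, and $g_\varepsilon(x)=\varepsilon$ for $x>\varepsilon$. This function is concave and nondecreasing. Define
$$
F_\varepsilon(p)=\max_{0\le x\le p}\Big\{\sum_ig_\varepsilon(x_i)+\Lambda\Big(|x|-\frac{x^{\mathsf T}Mx}{2\varepsilon}\Big)\Big\},\qquad R=-2\sum_{\varepsilon\in\{2,1,1/2,\dots\}}\frac{F_\varepsilon}{\sqrt\varepsilon}.
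$$
Each $F_\varepsilon$ is nonnegative, continuous and concave.

*Range and evaluation.* The tangent lines of $g_\varepsilon$ give $g_\varepsilon(x)\le\mu x+\varepsilon e^{-\mu}$ for all $\mu\ge0$. For $\varepsilon\le1/b$, take $\mu=\Lambda$ to get
$$
F_\varepsilon\le\varepsilon b+\max_s\Big(2\Lambda s-\frac{\Lambda s^2}{2\varepsilon b}\Big)\le3\Lambda\varepsilon b.
$$
For $\varepsilon>1/b$, take $\mu=\Lambda+\log(\varepsilon b)$ and use $|x|\le1$ to get $F_\varepsilon\le3\Lambda+\log(\varepsilon b)$. The series therefore converges uniformly on $\mathcal S_N$, and $0\le-R\lesssim\sqrt b\,\Lambda$. For accuracy $2^{-k}$ it suffices to keep $O(k+\log N)$ terms. Each term is an explicit concave maximization over a box, which can be solved in polynomial time.

*Admissibility.* For $J\subseteq[N]$, define $F^J_\varepsilon$ like $F_\varepsilon$, but without the terms $g_\varepsilon(x_i)$ for $i\in J$. This function is concave, and
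$$
F_\varepsilon(q)\le F^J_\varepsilon(q)+\sum_{i\in J}g_\varepsilon(q_i).
$$
Suppose that $P_i(q)\le\varepsilon$ for all $i\in J$. Then $1-(Mx)_i/\varepsilon\ge0$ for these $i$ throughout the box $0\le x\le q$. So $F_\varepsilon^J(q)$ has a maximizer with $x_i=q_i$ on $J$, and equality holds in the last display.

Taking $J=\{i:P_i(p)<\varepsilon\}$, we conclude that near $p$ the function $-F_\varepsilon$ is the sum of a convex function and $\sum_{i\in J}q_i\log q_i$. For each $i$ with $p_i>0$, the series has a term with $\varepsilon\in(P_i(p),2P_i(p)]$, and the weight of this term is at least $P_i(p)^{-1/2}$. This gives (3). ∎

### B.2 Hardness

We use two published results.

- Weak linear optimization over a convex body takes polynomial time, given a weak membership oracle, an inscribed ball and a circumscribed ball (Grötschel et al., 1988, Section 4.3).
- For every $c>0$, approximating $\alpha$ within a factor $N^{1-c}$ is NP-hard (Zuckerman, 2007).

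Suppose that $(R_G)$ is a family as in part (b). By convexity, $\max R_G=\max_iR_G(e_i)$, so we can compute the maximum to any accuracy. Let $y_0$ be a rational number within $1$ of it, and consider the convex body
$$
\{(p,y):p\in\mathcal S_N,\ R_G(p)\le y\le y_0+3\}
$$
in affine coordinates for the simplex. It contains $\mathcal S_N\times[y_0+1,y_0+3]$ and has diameter $O(N)$. Evaluating $R_G$ provides a weak membership oracle. We can therefore approximate $\min R_G$ in polynomial time.

The range is at least $\log2$, so we obtain it within a factor of two. By Theorem 1(a) and the assumption,
$$
\alpha\lesssim\operatorname{range}(R_G)^2\lesssim N^{1-2c}\,\alpha\log^2(eN).
$$
For large $N$, this approximates $\alpha$ within a factor $N^{1-c}$. ∎

## C Proof of Theorem 3

Write $\Psi=\Psi_G$ and $r(p)=\sum_{i\ne i^\star}p_i\Delta_i$. The two lemmas below hold for an arbitrary arm $i^\star$ and arbitrary numbers $\Delta_i\in(0,1]$, whatever the environment.

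### C.1 Penalty

**Lemma 5.** *For all $p\in\mathcal S_N$ and $j\in[N]$,*
$$
\Psi(e_j)-\Psi(p)\le4W\sqrt{2r(p)},\qquad\sum_{i\ne i^\star}\frac{p_i}{\sqrt{P_i(p)}}\le2\sqrt{2Zr(p)}.
$$

*Proof.* Let $m_{d,\varepsilon}$ be the maximum of $|x|$ over $x\in2(\varepsilon/d)\mathcal K_d$ with $x\le p$ and $x_{i^\star}=0$. For every $s>0$,
$$
m_{d,\varepsilon}\le2\varepsilon\,a_d(U_s)/d+p(\{i\ne i^\star:\Delta_i>s\}).
$$
Fix $c>0$ and substitute $\varepsilon=c^2/s^2$, so that $\varepsilon^{-3/2}|d\varepsilon|=2\,ds/c$. By (5) and the identity $\int_0^\infty|U_s|s^{-2}ds=H$,
$$
\int_0^\infty m_{d,\varepsilon}\,\frac{d\varepsilon}{\varepsilon^{3/2}}\le\inf_{c>0}\Big(4c\min\{Z,H/d\}+\frac{2r(p)}c\Big)=4\sqrt{2r(p)\min\{Z,H/d\}}. \tag{12}
$$

For every $j$ we have $F_{d,\varepsilon}(e_j)=h_{\varepsilon/d}(1)\ge h_{\varepsilon/d}(p_{i^\star})$. So (7) with $J=\{i^\star\}$ gives $F_{d,\varepsilon}(p)-F_{d,\varepsilon}(e_j)\le m_{d,\varepsilon}$. Summing (12) over $d\in\mathbb D$ proves the first claim.

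For the second claim, let $J_\varepsilon=\{i\ne i^\star:P_i(p)\le\varepsilon\}$. Start from $x=0$ and apply Lemma 1 repeatedly with $d=1$. This shows that the restriction of $p$ to $J_\varepsilon$ lies in $2\varepsilon\mathcal K_1$, so $p(J_\varepsilon)\le m_{1,\varepsilon}$. The sum in the claim equals $\frac12\int_0^\infty p(J_\varepsilon)\varepsilon^{-3/2}d\varepsilon$, and (12) finishes the proof. ∎

### C.2 Stability

Let $\Phi_t(p)=\widehat L_{t-1}\cdot p+\Psi(p)/\eta_t$. The optimality of $p_t$ gives
$$
\Phi_t(u)\ge\Phi_t(p_t)+D_\Psi(u,p_t)/\eta_t\qquad\text{for all }u\in\mathcal S_N. \tag{13}
$$
The right-hand side of (10) is infinite if $p_i=0<u_i$. Hence all coordinates of $p_t$ are positive, and $\widehat\ell_t$ is well defined and unbiased. Define
$$
S_t=\sup_{u\in\mathcal S_N}\big\{\widehat\ell_t\cdot(p_t-u)-D_\Psi(u,p_t)/\eta_t\big\}.
$$

**Lemma 6.** *Conditionally on the past and on $\ell_t$, the expectation of $S_t$ is at most $8\eta_t\sqrt{Zr(p_t)}$.*

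*Proof.* We drop the index $t$. The coordinates of $p-u$ sum to zero, so we may replace $\widehat\ell$ by $z=\widehat\ell-\ell_{i^\star}\mathbf 1$. Then $\eta z_i\ge-1/3$.

Let $f_i(u_i)$ be the $i$th term of (10). It is convex, with $f_i(p_i)=f_i'(p_i)=0$, and $f_i''\ge1/(2\sqrt2\,p_i\sqrt{P_i})$ on $(0,2p_i]$. In particular, $f_i'(2p_i)>1/3$. So the concave function $\eta z_i(p_i-u_i)-f_i(u_i)$ attains its maximum over $u_i\ge0$ in $[0,2p_i]$. The quadratic lower bound on $f_i$ over this interval gives
$$
S\le\sqrt2\,\eta\sum_ip_i\sqrt{P_i}\,z_i^2.
$$

Now $\mathbb Ez_i^2=\ell_i^2(1-P_i)/P_i+(\ell_i-\ell_{i^\star})^2$. This is at most $1/P_i$ for every $i$, and at most $(1-P_i)/P_i$ for $i=i^\star$. The term of $i^\star$ in the sum thus has expectation at most $1-p_{i^\star}\le\sum_{i\ne i^\star}p_i/\sqrt{P_i}$. Therefore $\mathbb ES\le2\sqrt2\,\eta\sum_{i\ne i^\star}p_i/\sqrt{P_i}$, and Lemma 5 applies. ∎

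### C.3 Concluding the proof

Fix a comparator $j$. By (13), every $u\in\mathcal S_N$ satisfies
$$
\Phi_t(u)+\widehat\ell_t\cdot u\ge\Phi_t(p_t)+\widehat\ell_t\cdot p_t-S_t.
$$
Use $u=p_{t+1}$ for $t<T$ and $u=e_j$ for $t=T$, and sum over $t$. With the convention $1/\eta_0=0$, this gives
$$
\sum_{t=1}^T\widehat\ell_t\cdot(p_t-e_j)\le\sum_{t=1}^T\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)\big(\Psi(e_j)-\Psi(p_t)\big)+\sum_{t=1}^TS_t. \tag{14}
$$
Since $\lambda\ge\Gamma(G)/\sqrt a\ge1$, we have $1/\eta_1=3$, and the later increments of $1/\eta_t$ are at most $1/\sqrt{\lambda t}$.

**Adversarial losses:** Take any $i^\star$ and set all $\Delta_i=1$, so that $Z\le a$ and $r\le1$. By (9), the first sum in (14) is at most $4\sqrt{2a}\,\lambda/\eta_T$. By Lemma 6, the second has expectation at most $16\sqrt{a\lambda T}$. Hence $\mathcal R_T\lesssim\lambda\sqrt a+\sqrt{a\lambda T}$, which is the claimed bound when $T\ge\lambda$. Otherwise, $\mathcal R_T\le T\le\sqrt{\lambda T}$.

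**Corrupted stochastic losses:** Now use the true gaps. We have $Z\ge a_1(U_1)\ge a/2$, so the first-round penalty in (14) is $O(\lambda\sqrt a)=O(B)$. Lemmas 5 and 6 and the Cauchy-Schwarz inequality give
$$
\mathcal R_T\lesssim B+\Big(\frac W{\sqrt\lambda}+\sqrt{\lambda Z}\Big)\sum_{t=1}^T\mathbb E\sqrt{\frac{r(p_t)}t}\lesssim B+\sqrt{B\sum_{t=1}^T\mathbb E\,r(p_t)}.
$$
Moreover, $\sum_t\mathbb E\,r(p_t)=\mathbb E\sum_t\tilde\ell_t\cdot(p_t-e_{i^\star})\le\mathcal R_T+2C$. Solving the resulting quadratic inequality yields $\mathcal R_T\lesssim B+\sqrt{BC}$.

Both stated values of $\lambda$ are allowed, because $\Gamma(G)\le\sqrt a\,(5+\log_2(N/a))$. For the first, $Z\le H\le NZ$ and (11) give $W\le\lambda\sqrt Z$. For the second, $Z\le a/\Delta_{\min}$, $H\le N/\Delta_{\min}$ and (11) give $W\le\lambda\sqrt{a/\Delta_{\min}}$. The two bounds on $B$ follow. ∎
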